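# A Single Loop Decides Exact Compensation for Positive Models with Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Darwiche bound the MAP value of a graphical model by relaxing equivalence constraints and compensating for them with unary factors. We determine when this bound can be made exact. Fix a finite family of strictly positive potentials, to be used with arbitrary non-negative weights and arbitrary evidence. We prove that every relaxation of every such model has an exact compensation if and only if this holds for single loops with a single relaxed constraint. Both properties are equivalent to an explicit sign condition on 2×2 subtables. When the condition fails, MAP is NP-hard already on planar pairwise models. The condition also applies to an individual positive model, where it certifies that the basic linear programming (LP) relaxation is tight.

## 1 Introduction

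A model becomes easier when its variables are split into clones and the constraints that equate the clones are dropped. Choi and Darwiche [1] add unary factors to make up for the loss. Their REC-I compensations give upper bounds on the MAP value. Their sharpest analysis concerns one relaxed constraint, where the optimal assignments of the compensation contain a cycle of states.

We ask how much this simplest case says about the general one. For families of strictly positive potentials with evidence, it determines exactness completely. If some model has a relaxation with no exact compensation, then so does a single loop, cut once into a chain.

The proof rests on a new sufficient condition for LP tightness. Call two states of a variable adjacent if the local fields acting on it can single them out as the two best choices. It is enough for the factors to be attractive on adjacent states, after each adjacent pair has been given a direction. Nothing is assumed about the other pairs.

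Thapper and Živný [2] proved that MAP over a family of real-valued tables is either solved by the basic LP or NP-hard. That dichotomy is not new here. Their criterion asks for a probability distribution over binary operations on the states, and their hardness gadgets have unrestricted structure. For families with evidence, we replace the criterion with a test on the tables and the gadgets with paths. Earlier work is discussed in Section 4, and all proofs are in Appendix A.

## 2 Relaxation and Compensation

We work with log-potentials. A model has variables with finitely many states and a value

map(x) = Σ_f f(x_f),

whose maximum is map\*. Except in Proposition 3, every factor f is real-valued, so the potentials are strictly positive.

A *relaxation* replaces each variable by one or more clones and gives each of its occurrences in a factor to one clone. The clones of each variable are connected by equivalence constraints X_e ≡ X′_e, for e = 1,…,k, and these are dropped. Let r-map(x) be the sum of the factors over the clones. A *compensation* has values

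c-map(x) = r-map(x) + Σ_e [θ_e(x_e) + θ′_e(x′_e)].

We write c-map(X=a) for its maximum subject to X=a, and c-map\* for its overall maximum. The REC-I condition of [1] requires, for all e and a,

c-map(X_e=a) = c-map(X′_e=a) = (1+k)[θ_e(a) + θ′_e(a)].  (1)

It implies map\* ≤ c-map\*/(1+k). We call a REC-I compensation *exact* if equality holds.

A distribution on the assignments of the relaxation is *consistent* if X_e and X′_e have the same marginal for every e. Let b\* be the largest expectation of r-map under a consistent distribution.

**Proposition 1** *For every relaxation, REC-I compensations exist, and the least value of c-map\*/(1+k) among them is b\*. If k=1, all of them attain b\*.*

For a factor f, let f̂(p_1,…,p_r) be its largest expectation over joint distributions with marginals p_1,…,p_r. This function is concave and continuous. The *basic LP* chooses a marginal for each variable and has value

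lp\* = max_p Σ_f f̂(p_f).

A consistent distribution gives all clones of a variable the same marginal, so

map\* ≤ b\* ≤ lp\*.  (2)

Moreover b\* = lp\* when every factor has its own clones. Thus all relaxations of a model have exact compensations if and only if lp\* = map\*.

## 3 Exact Compensations

### 3.1 Adjacent states

A *slice* at a variable X is a function of X obtained by fixing all other arguments of a factor. For each X, choose a finite list u_1,…,u_N of functions of X such that every slice at X is a non-negative combination of them. The slices themselves are one such list. Represent each state a by the point

v_a = (u_1(a),…,u_N(a)).

States with the same point are interchangeable in every factor, and we keep only one of them. We write h>0 when every entry of a vector h is positive, and h·v for the function a ↦ h·v_a.

Distinct states a and b are *adjacent* if, for some h>0, the maximizers of h·z over the convex hull of the points form exactly the segment [v_a,v_b].

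A model is *orientable*, with respect to these lists, if every adjacent pair at every variable can be given a direction so that

f(b,d,s) + f(a,c,s) − f(a,d,s) − f(b,c,s) ≥ 0.  (3)

This is required for every factor f, every two of its variables X and Y, all directed pairs a→b at X and c→d at Y, and every assignment s to its other variables.

Now let Γ be a finite family of rational-valued tables on a state set D. In a *Γ-model*, each factor is a non-negative rational multiple of a table of Γ. Any of its arguments may be fixed to states, which represents evidence. For Γ we use one list, consisting of all slices of all tables in all argument positions. We call Γ *orientable* if one choice of directions for the adjacent pairs of D satisfies (3) for all its tables.

For example, let d be the path metric of a star with center 0, and let Γ = {−d}. Whenever two leaves maximize a field, so does the center, and the adjacent pairs are the pairs {0,a}. Direct them outward. The left side of (3) is then 2 − d(a,b) ≥ 0, so Γ is orientable. Yet with three or more leaves, no ordering of all the states makes −d supermodular.

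### 3.2 A single relaxed constraint

A *single loop* is a cycle of pairwise factors, together with unary factors. Splitting one of its variables gives a chain with k=1.

**Proposition 2** *If Γ is not orientable, then some Γ-model is a single loop of length O(|D|²) whose relaxation to a chain has no exact compensation.*

### 3.3 Any number of relaxed constraints

The main result is the converse. It holds for an individual model, with any graph, arities and state sets.

**Theorem 1** *If a model with real-valued factors is orientable, then lp\* = map\*. Every relaxation of it therefore has an exact REC-I compensation.*

**Theorem 2** *Let Γ be a finite family of rational-valued tables, used with non-negative weights and evidence. The following are equivalent.*

*(a) Γ is orientable.*

*(b) Every relaxation of every Γ-model has an exact REC-I compensation.*

*(c) The basic LP is tight on every Γ-model.*

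*(d) REC-I is exact whenever a single loop over Γ is relaxed to a chain.*

*These conditions can be tested in time polynomial in the size of the tables. If they hold, a MAP assignment of any Γ-model can be found in polynomial time. Otherwise MAP is NP-hard, even for pairwise Γ-models on planar graphs of maximum degree three.*

Orientability involves only two arguments of a table at a time. This gives the following consequence.

**Corollary 1** *A family Γ as in Theorem 2 satisfies (a)–(d) if and only if the family of all its restrictions to one or two arguments does.*

Positivity of the potentials cannot be dropped.

**Proposition 3** *There is a family of two tables on six states, with values in {0,−∞}, such that lp\* = map\* on every single loop with evidence, but not on some model with two loops.*

## 4 Discussion

Kolmogorov, Thapper and Živný [3] showed that the basic LP is tight for a real-valued family exactly when the family has a binary symmetric fractional polymorphism. By [2], all other families are NP-hard. Algorithms for testing this condition appear in [2, 4]. These papers also treat families without evidence. Such a family can be restricted to a *core*, a minimal set of states that preserves all optimal values. Evidence does not change the complexity of a core [2, 5], so orientability of the core classifies these families too.

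Explicit criteria were known in special cases. They include families on three states [5], families containing all unary factors [6], and metrics [7, 8]. Signed graphs on pairs of states occur in [2, 6, 9], where they are built from functions expressible by arbitrary models. Our graph needs only slices and 2×2 subtables, and we borrow the word "orientable" from the metric case. A planar classification was known for families containing all unary factors [10]. Theorem 1 includes the tightness of the LP for binary pairwise models without frustrated cycles (see [11]), and for models that are supermodular after their states are reordered [12]. We do not know of an earlier general form of Theorem 1, of the reduction to a single loop, or of the planar hardness statement.

Several ideas in the proofs come from earlier work. Proposition 1 combines the cycle argument of [1] with a zero-temperature limit as in [13]; see [14] for the relation to dual decomposition. Lemmas 1 and 2 are comparative statics arguments in the manner of Topkis [15]. Lemma 5 resembles the geodesic convexity of Lovász extensions studied by Hirai [16], although here the space and its paths must first be constructed. The final averaging step is related to the Markov chain arguments of [2].

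For k>1, our results say that an exact compensation exists. They do not say that every solution of (1) is exact, or that the iterative algorithm of [1] finds an exact one.

## A Proofs

**Proof of Proposition 1** Let ρ = 1/(1+k). Under a consistent distribution, (1) gives

E r-map(x) = E c-map(x) − ρ Σ_e E c-map(X_e=x_e) ≤ ρ E c-map(x) ≤ ρ c-map\*.

Hence b\* ≤ ρ c-map\*. If k=1, draw an arc from x_1 to x′_1 for each optimal assignment x of the compensation. By (1), the head of each arc is the tail of an arc, so there is a directed cycle. The uniform distribution on its assignments is consistent and makes both inequalities tight.

For existence, let T>0 and maximize

E_p r-map + T[H(p) − ρ Σ_e H(p_e)]

over consistent p. Here H is entropy and p_e is the marginal of X_e. The bracket equals ρH(p) + ρ Σ_e H(x | x_e). Each term is concave, and the first has infinite inward slope at the boundary. Since the uniform distribution is consistent, the maximizer p is strictly positive.

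Put y = T log p and y_e = T log p_e. There are Lagrange multipliers δ_e and λ such that, for all x,

r-map(x) − y(x) + ρ Σ_e y_e(x_e) + Σ_e [δ_e(x_e) − δ_e(x′_e)] = λ.  (4)

Averaging (4) under p shows that λ is the maximum value, so λ→b\* as T→0. Since y_e(x_e) ≥ y(x), we have −y + ρ Σ_e y_e ≥ −ρy ≥ 0. Averaging (4) under the uniform distribution therefore shows that y stays bounded.

Pass to a subsequence on which y converges. The last sum in (4) converges within a fixed linear space of functions, so (4) holds in the limit for some δ_e, with λ = b\*. In the limit max y = 0. Also y_e(a) is the maximum of y subject to x_e=a, and equally subject to x′_e=a.

Set θ_e = δ_e + ρy_e + b\* and θ′_e = −δ_e. Then c-map = y + (1+k)b\*, and (1) holds. □

**Proof of Proposition 2** Each nonzero instance of (3) prescribes the relative direction of two adjacent pairs, which may coincide. These parity conditions are unsatisfiable, so they contain a contradictory cycle of length O(|D|²). By going around it three times if necessary, we may take its length n to be at least three.

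We obtain adjacent pairs (a_t,b_t) for t = 1,…,n+1, with (a_{n+1},b_{n+1}) = (b_1,a_1). We also obtain pairwise factors g_t, each a table of Γ with evidence. Encode a_t by ξ_t=0 and b_t by ξ_t=1. On these states,

g_t = −w_t·[ξ_t ≠ ξ_{t+1}] + unary terms, with w_t>0.

A variable can be confined to an adjacent pair {a,b} and given any unary preference between the two states. To do so, let h>0 expose [v_a,v_b], and choose g so that g·(v_b−v_a) is the desired preference. Add the field (Rh+g)·v with R large. This is a positive combination of slices, so it is allowed in a Γ-model. A state off the segment is then worse than a, whatever the other variables do. A state on the segment gives a convex combination of the values at a and b. So some optimal assignment uses a or b, and R needs only polynomially many bits.

Confine X_t to {a_t,b_t}, cancel the unary terms, and identify X_{n+1} with X_1. This forces ξ_{n+1} ≠ ξ_1. Up to a common constant, map\* = −min_t w_t < 0.

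Now relax X_1 ≡ X_{n+1}. The equal mixture of the all-zero and all-one assignments is consistent and has value 0. Hence b\* > map\*, and Proposition 1 applies. □

We turn to Theorem 1. The aim is to find an optimal LP solution whose marginals are supported on chains of suitable partial orders. Such a solution can be rounded with one common threshold. The constructions below are made separately at each variable X, and we omit the subscript.

*The partial order.* For a pair a→b at X, each instance of (3) has the form ℓ′·(v_b−v_a) ≥ 0, where ℓ′ is the difference between the coefficient vectors of two slices. Let ℓ be the sum of all these vectors ℓ′. If ℓ·(v_b−v_a) = 0, then every instance of (3) involving this pair is an equality, and its direction is immaterial. Perturb ℓ slightly and redirect such pairs. We may then assume that ℓ·v is injective and increases along every directed pair.

Let C be the convex cone generated by the vectors v_b−v_a with a→b, and let

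C⁺ = {g : g·z ≥ 0 for all z∈C}.

Write a ≤ b if v_b−v_a ∈ C. This is a partial order, because ℓ is positive on C∖{0}. Every slice is linear in v. Expanding first in one argument and then in the other shows that

inequality (3) holds whenever a ≤ b at X and c ≤ d at Y.  (5)

In particular, if any arguments of a factor are fixed and the rest range over chains, the factor is supermodular on the product of these chains [15].

Call a convex cone W of functions of X *tame* if it has the following property. For every u∈W and h>0, if the points of the states maximizing u + h·v are collinear, then these states are pairwise comparable. The cone {0} is tame, by the definition of adjacency.

**Lemma 1** *Let W be tame and u∈W. Let h,h′>0 with h′−h ∈ C⁺. If u + h·v and u + h′·v have unique maximizers a and b, respectively, then a ≤ b.*

**Proof** The fields at which three non-collinear points tie lie in finitely many affine subspaces of codimension two. Translate the segment from h to h′ by a small generic vector. It then avoids these subspaces, no two states tie along its whole length, and its endpoints keep their maximizers.

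Along the segment, the maximizer changes finitely often. Each change from c to c′ has (h′−h)·(v_{c′}−v_c) > 0. Tameness makes c and c′ comparable, and h′−h ∈ C⁺ then forces c ≤ c′. □

**Lemma 2** *Let W be tame and let S be a finite lattice. Let F(x,s) = h_s·v_x + c_s, where h_s ≥ 0, and h_{s′}−h_s ∈ C⁺ whenever s ≤ s′. Suppose F(x,·) is supermodular for each x. If m(x) = max_s F(x,s), then the cone generated by W and m is tame.*

**Proof** The hypotheses are preserved when F is scaled by a non-negative number. It therefore suffices to consider w = u + m + h·v, with u∈W and h>0. Put

G(x,s) = u(x) + h·v_x + F(x,s), and g(s) = max_x G(x,s).

We first show that g is supermodular. By continuity, we may assume for this step that h is generic. Given s and s′, define for t∈[0,1]

G⁰_t = (1−t)G(·,s∧s′) + tG(·,s′),

G¹_t = (1−t)G(·,s) + tG(·,s∨s′).

For all but finitely many t, these have unique maximizers x⁰ and x¹. Up to constants, each is u plus a positive field, and the second field minus the first lies in C⁺. Lemma 1 gives x⁰ ≤ x¹. Hence

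F(x¹,s∨s′) − F(x¹,s) ≥ F(x¹,s′) − F(x¹,s∧s′) ≥ F(x⁰,s′) − F(x⁰,s∧s′).

The two outer expressions are the derivatives of max G¹_t and max G⁰_t. Integration gives

g(s∨s′) − g(s) ≥ g(s′) − g(s∧s′).

Now suppose the maximizers of w lie on a line and include distinct states a and b. It is enough to find two distinct comparable maximizers, since all differences along the line are parallel.

Choose s and s′ attaining m(a) and m(b). Both maximize g, so s∨s′ does too. For each of these three lattice elements, the maximizers of G in x are therefore maximizers of w. If one of the three sets has two members, they are comparable because W is tame. Otherwise the sets are {a}, {b} and some {c}. Lemma 1 gives a ≤ c and b ≤ c, and c differs from at least one of a and b. □

*The cone.* The union of a chain of tame cones is tame. By Zorn's lemma, we may fix a maximal tame cone W. It contains every function m described in Lemma 2.

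Taking S to be a single point shows that W contains h·v for every h ≥ 0, and so contains every slice. Next take S = {0,1}, and choose h_0 ≥ 0 with h_0+ℓ ≥ 0. For every real τ, the cone W contains

h_0·v + max(0, ℓ·v − τ).

Since ℓ·v is injective, the functions max(0, ℓ·v − τ) span all functions of X. Thus W has nonempty interior.

For a distribution p on the states, write ⟨u,p⟩ for the expectation of u. Write p ⪯ p′ if ⟨u,p⟩ ≤ ⟨u,p′⟩ for all u∈W. Let K be the set of distributions supported on the maximizers of some interior point of W. It is a finite union of faces of the simplex, so it is closed. We use two facts.

(i) *If p ⪯ p′ and ⟨u,p⟩ = ⟨u,p′⟩ for an interior point u of W, then p = p′.* Indeed, a linear functional that is non-negative on W and vanishes at an interior point is zero. In particular, p∈K and p ⪯ p′ imply p = p′.

(ii) *The support of every p∈K is a chain.* Let a and b maximize an interior point of W. After a small perturbation they are its only maximizers. The perturbed function still has the form u + h·v with u∈W and h>0, so tameness makes a and b comparable.

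**Lemma 3** *Let f be a factor. If p_2,…,p_r lie in the sets K of their variables and p_1 ⪯ p′_1, then*

f̂(p_1,p_2,…,p_r) ≤ f̂(p′_1,p_2,…,p_r).

*The same holds for every argument position.*

**Proof** Let S be the product of the supports of p_2,…,p_r. By (ii), it is a product of chains. For arbitrary unary functions φ_2,…,φ_r, put

m_φ(x) = max_{s∈S} [f(x,s) + Σ_{i≥2} φ_i(s_i)].

By (5), the bracket satisfies the hypotheses of Lemma 2. So m_φ ∈ W. Dualizing the marginal constraints for i ≥ 2 gives

f̂(p_1,…,p_r) = inf_φ [⟨m_φ,p_1⟩ − Σ_{i≥2} ⟨φ_i,p_i⟩].

No expression in this infimum decreases when p_1 is replaced by p′_1. □

Lemma 3 changes one argument, and requires the others to stay in K. To move all arguments together, we use paths inside K that bend at different times.

Call γ:[0,1]→K a *concave path* if it is continuous and piecewise affine, and ⟨u,γ(t)⟩ is concave in t for every u∈W.

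**Lemma 4** *For any distributions p and p′ on the states of X, there is a concave path with p ⪯ γ(0) and p′ ⪯ γ(1). If p,p′∈K, its endpoints are p and p′.*

**Proof** Let B_1 ⊆ B_2 ⊆ … be nonempty compact convex sets whose union is the interior of W. Fix j and let n = 2^j. Set q_0 = p and q_n = p′. By Kakutani's fixed point theorem, there are distributions q_i and functions u_i ∈ B_j, for 0<i<n, such that

- q_i maximizes ⟨u_i,q⟩ over all distributions q;
- u_i minimizes ⟨u, 2q_i − q_{i−1} − q_{i+1}⟩ over u∈B_j.

The first condition gives q_i∈K. It also shows that the minimum in the second condition is non-negative. So the sequence ⟨u,q_i⟩ is concave for every u∈B_j.

Place q_i at time i/n. As j→∞, pass to a subsequence that converges at every dyadic time. For each interior point u of W, the limiting expectations form a bounded concave function on the dyadic points of [0,1]. Its restriction to (0,1) extends continuously to [0,1], with end values at least ⟨u,p⟩ and ⟨u,p′⟩.

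The interior of W spans all functions and is dense in W. We therefore obtain a continuous γ:[0,1]→K with the required concavity and endpoint inequalities.

It remains to show that γ is piecewise affine. Choose finitely many interior points u whose maximizing faces cover K. By concavity, the times at which γ lies in any one of these faces form a closed interval. For t and t′ in that interval,

(γ(t)+γ(t′))/2 ⪯ γ((t+t′)/2),

and u has the same expectation on both sides. By (i), the two sides are equal. So γ is affine on each of finitely many intervals covering [0,1]. The last assertion of the lemma also follows from (i). □

**Lemma 5** *If γ_1,…,γ_r are concave paths for the variables of f, then g(t) = f̂(γ_1(t),…,γ_r(t)) is concave.*

**Proof** Suppose first that no two paths bend at the same time. Fix t∈(0,1), take ε small, and put p_i = (γ_i(t−ε)+γ_i(t+ε))/2. Then p_i ⪯ γ_i(t) for all i, with equality for all but at most one i. Lemma 3 and the concavity of f̂ give

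g(t) ≥ f̂(p_1,…,p_r) ≥ (g(t−ε)+g(t+ε))/2.

Since g is continuous and piecewise affine, it is concave.

In general, replace γ_i(t) by γ_i(δ_i + (1−η)t), with generic δ_i∈(0,η). This separates the bending times. Then let η→0. □

**Proof of Theorem 1** At each variable, define a map β from lists of 2^j states into K, by induction on j. For one state a, let β(a)∈K dominate the point mass at a in the order ⪯; Lemma 4 provides such a distribution. For a longer list, apply β to its two halves, join the results by a concave path, and take the point at time 1/2. By induction,

the empirical distribution of a list ⪯ β(list).  (6)

Let y¹,…,yⁿ be assignments to a factor f, where n = 2^j. We claim that

f̂(β(y¹_1,…,yⁿ_1), …, β(y¹_r,…,yⁿ_r)) ≥ (1/n) Σ_t f(yᵗ).  (7)

For n=1, replace the states one at a time by independent samples from their images under β. The expected value does not decrease, since all slices belong to W. Lemma 5 gives the induction step.

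Choose an interior point u_X of the cone at each variable X. Among the optimal LP solutions, choose p to maximize Σ_X ⟨u_X,p_X⟩. Let n be a power of two that is at least the size of every state set. Let p′_X be the expectation of β on n independent samples from p_X.

For each factor, apply (7) to n independent samples from a joint distribution attaining f̂(p_f). Concavity gives f̂(p′_f) ≥ f̂(p_f), so p′ is also optimal. By (6), p_X ⪯ p′_X. The choice of p now forces u_X to have the same expectation on both sides of (6), for every list drawn from the support of p_X.

Take a list containing all of that support. By (i), its empirical distribution equals its image under β, and so lies in K. By (ii), the support of p_X is a chain.

Finally, draw one uniform number in (0,1), and give every variable the corresponding quantile of p_X along its chain. By (5), each factor is supermodular on these chains, so this coupling attains f̂(p_f). To see this, repeatedly move mass in an optimal coupling from two incomparable tuples to their meet and join. More precisely, an optimal coupling that maximizes the expected squared sum of ranks admits no such move, and is therefore the quantile coupling.

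The resulting random assignment has expected value lp\*, so map\* ≥ lp\*. The theorem follows from (2) and Proposition 1. □

**Proof of Theorem 2** Use the list and directions of Γ at every variable. Theorem 1 then gives (a)⇒(c). Equation (2) and Proposition 1 give (c)⇒(b)⇒(d), and Proposition 2 gives (d)⇒(a).

The number of slices is polynomial in the size of the tables. States a and b are adjacent exactly when some h with all entries at least 1 satisfies h·v_a = h·v_b, and h·v_a ≥ h·v_c + 1 for every v_c outside [v_a,v_b]. This is a linear feasibility problem. Orientability is then a system of polynomially many two-variable parity conditions.

If the conditions hold, the LP computes map\*. Fixing a variable produces another Γ-model, so an optimal assignment can be found one variable at a time.

Otherwise, take the path X_1,…,X_{n+1} from the proof of Proposition 2. Its ends are confined to the same two states. Maximizing over its interior gives, up to a constant, −w if the ends have the same state and 0 otherwise, where w = min_t w_t > 0.

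Replace each edge of a planar graph of maximum degree three by this path, confining all variables as before. Any unary preference is available at the original vertices. Writing z_i∈{0,1} for their states, we can thus realize, up to a constant, the objective

w(Σ_i z_i − 2 Σ_{edges ij} z_i z_j).

Its maximum is w times the independence number, which is NP-hard to compute on these graphs [17]. The graph of the model is a subdivision of the given graph. □

**Proof of Corollary 1** The two families have the same slices and the same instances of (3). □

**Proof of Proposition 3** Let σ = (12)(34) and τ = (34)(56). Take one table that is 0 on the graph of σ and −∞ elsewhere, and the corresponding table for τ.

If a single loop has a unary factor obtained from evidence, every feasible LP marginal is a point mass, so lp\* = map\*. Otherwise, the composite permutation around the loop is the identity, σ, τ or στ. Each has a fixed point, so the loop has a feasible assignment and again lp\* = map\*.

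Now take two triangles sharing one variable, with σ on all edges of the first and τ on all edges of the second. The shared state would have to be fixed by both permutations, so map\* = −∞. Uniform marginals give lp\* = 0. □
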